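\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\eps}{\epsilon}
\newcommand{\calf}{\mathcal{F}}
\newcommand{\calh}{\mathcal{H}}
\newcommand{\real}{\mathbb{R}}

\begin{document}

\title{A Sharp Stochastic Contraction Theorem for Linear Recursions with Transient Growth in Hilbert Space}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.}
Let $X_n=T_nX_{n-1}+\eps_n$ in a Hilbert space, where the $T_n$ are nonrandom linear operators and the $\eps_n$ are martingale differences. Suppose the products $T_n\cdots T_{k+1}$ have norm at most $M$ and tend strongly to zero. For $1<q<2$ we prove that $\sum_n E\|\eps_n\|^q<\infty$ forces $X_n\to0$ $a.e.$ whenever
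\[
M<1/\sin(\pi/q).
\]
In infinite dimension the constant is best possible: for every larger $M$ there is such a process which tends to zero in mean square and is unbounded $a.e.$ The case of equality is not decided. If the conditional variances have nonrandom summable bounds, every finite $M$ is admissible. The same threshold governs the operator-normalized strong law for martingales, linear stochastic approximation, and the existence of an equivalent $q$-uniformly smooth norm in which a power-bounded operator is nonexpansive.

\section{Introduction}

Consider an adapted process in a Hilbert space whose conditional mean depends linearly on its current state,
\begin{equation}
X_n=T_nX_{n-1}+\eps_n,\quad n\ge1. \label{eq.model}
\end{equation}
The operators $T_n$ are nonrandom and the $\eps_n$ are martingale differences. Without noise, the recursion is governed by the products $\Phi_{n,k}=T_n\cdots T_{k+1}$. It is stable if $\|\Phi_{n,k}\|\le M$ for some finite $M$, and its solutions vanish in the limit if $\Phi_{n,k}\to0$ strongly. We ask how much noise such a recursion can absorb before almost everywhere convergence is lost.

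When $M=1$, square summable noise is harmless, essentially because $\|X_n\|^2$ is an almost supermartingale (Robbins and Siegmund, 1971). Almudevar (2022) proposes one-step nonexpansive and contractive conditions of this kind, with possibly nonlinear drift, as a common source for the strong law of large numbers, stochastic approximation and the consistency of least squares. In more than one dimension these conditions are restrictive, since a stable recursion may lengthen a vector before shrinking it. The least squares recursion does so, and is handled in that paper through a diagonal normalization. This transient growth cannot always be removed by passing to an equivalent inner product (Foguel, 1964); for the gap between transient peaks and quadratic bounds in finite dimension see arXiv:2612.44172. The natural question is therefore whether stability can take the place of contraction.

In $\real^p$ much is known. Kaufmann (1987) proved a strong law for martingales with monotone matrix normalizations, which corresponds to $M=1$, and Buldygin and Koval (2000, 2001) dispensed with monotonicity. Dimension-free results have mostly been developed in continuous time, for stochastic convolutions. They assume contractivity (Kotelenez, 1982), or a dilation, or additional integrability of the noise intensity in time (Da Prato, Kwapie\'n and Zabczyk, 1987). These methods are surveyed by van Neerven and Veraar (2020). We know of no published result that determines what a bound on the products alone implies.

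We show that transient growth has an exact price. For $M>1$, the condition $\sum_nE\|\eps_n\|^q<\infty$ is sufficient when $1<q<q^*(M)$, and in infinite dimension it is insufficient when $q^*(M)<q\le2$, where
\begin{equation}
\frac1{q^*(M)}=\frac12+\frac1\pi\arccos\frac1M. \label{eq.qstar}
\end{equation}
For $1<q\le 2$ the inequality $q<q^*(M)$ is equivalent to $M<1/\sin(\pi/q)$. For example, $q^*(\sqrt2)=4/3$ and $q^*(2)=6/5$. Thus every stable recursion tolerates some exponent larger than one, but square summability can fail as soon as $M>1$.

The obstruction is the timing of the noise. A martingale cannot choose the signs of its increments, but it can pause after an unfavourable increment until the recursion has forgotten it. If the timing is fixed in advance, through nonrandom bounds on the conditional variances, we show that the exponent $2$ is recovered for every $M$.

The main step of the positive result is a comparison of neighbouring conditional quantiles of the time at which $\|X_n\|$ is largest. It shows that the contributions of successive increments to the maximum form, after a small correction, a basic sequence in $L_2$ with basis constant arbitrarily close to $M$. We then need the optimal exponent in an inequality for basic sequences that goes back to McCarthy and Schwartz (1965), Gurari\u{\i} and Gurari\u{\i} (1971) and James (1972). We obtain it by adapting the argument of Helson and Szeg\H{o} (1960), using the distance formula of Arveson (1975). The counterexamples use the conditional bases of Babenko (1948), with lacunary diagonal operators as in Baillon and Cl\'ement (1991).

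Section \ref{sec.main} states the main theorems and applies them to the strong law and to stochastic approximation. Section \ref{sec.norms} shows that below the threshold the recursion is nonexpansive for suitable smooth norms, which allows nonlinear perturbations. Section \ref{sec.cont} gives a continuous time version of the counterexample. The proofs are collected in the appendices.

\section{Main Result}\label{sec.main}

Let $\calh$ be a real separable Hilbert space. Let $X_n$, $n\ge0$, be integrable $\calh$-valued random variables adapted to a filtration $\{\calf_n\}$, with residuals $\eps_n=X_n-E[X_n\mid\calf_{n-1}]$. Let $T_n$, $n\ge1$, be nonrandom bounded linear operators on $\calh$. Put $\Phi_{n,k}=T_n\cdots T_{k+1}$ for $n>k\ge0$, and $\Phi_{k,k}=I$. We use the following assumptions.
\begin{itemize}[noitemsep]
\item[(A1)] $E[X_n\mid\calf_{n-1}]=T_nX_{n-1}$ $a.e.$ for $n\ge1$.
\item[(A2)] $\|\Phi_{n,k}\|\le M$ for all $n\ge k\ge0$.
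\item[(A3)] $\lim_n\Phi_{n,k}x$ exists for every $k\ge0$ and $x\in\calh$.
\item[(A4)] $\lim_n\Phi_{n,k}x=0$ for every $k\ge0$ and $x\in\calh$.
\item[(A5)] $\sum_nE[\|\eps_n\|^q\mid\calf_{n-1}]<\infty$ $a.e.$
\item[(A6)] $E[\|\eps_n\|^2\mid\calf_{n-1}]\le v_n$ $a.e.$, for constants $v_n$ with $\sum_nv_n<\infty$.
\end{itemize}
Limits in $\calh$ are in norm. Under (A1),
\begin{equation}
X_n=\Phi_{n,m}X_m+\sum_{k=m+1}^n\Phi_{n,k}\eps_k,\quad n\ge m\ge0. \label{eq.voc}
\end{equation}

\begin{theorem}\label{thm.main}
Let $1<q<2$, and suppose (A1) and (A2) hold with $M<1/\sin(\pi/q)$.
\begin{enumerate}[label=(\roman*),noitemsep]
\item There is a constant $C$, depending only on $q$ and $M$, such that
\begin{equation}
E\sup_n\|X_n\|^q\le C\Big(E\|X_0\|^q+\sum_{n\ge1}E\|\eps_n\|^q\Big). \label{eq.max}
\end{equation}
\item If (A5) holds, then $\sup_n\|X_n\|<\infty$ $a.e.$
\item If (A5) and (A3) hold, then $X_n$ converges $a.e.$
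\item If (A5) and (A4) hold, then $X_n\to0$ $a.e.$
\end{enumerate}
\end{theorem}

The constant $1/\sin(\pi/q)$ cannot be increased. The next theorem shows this for a single operator (take $a_n=1$), and for the usual step sizes of stochastic approximation.

\begin{theorem}\label{thm.sharp}
Let $1<q\le2$ and $M>1/\sin(\pi/q)$, and let $\calh$ be infinite dimensional. There is an operator $T$ with $\sup_n\|T^n\|\le M$ which has the following property. For any constants $0<a_n\le1$ with $\sum_na_n=\infty$, the operators $T_n=(1-a_n)I+a_nT$ satisfy (A2) and (A4), and there is a process satisfying (A1), with $X_0=0$, for which
\[
\sum_n\|\eps_n\|^q\le2\ \text{ everywhere},\qquad E\|X_n\|^2\to0,\qquad\limsup_n\|X_n\|=\infty\ \ a.e.
\]
\end{theorem}

The proof also shows that for such $q$ and $M$ the best constant in \eqref{eq.max} for $\calh=\real^p$ is at least $c\,p^{\,q/q^*(M)-1}$, with $c=c(q,M)>0$. In finite dimension, then, the threshold separates dimension-free constants from constants that grow at least as a power of the dimension. We do not decide the case $M=1/\sin(\pi/q)$, $1<q<2$.

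The variance condition (A6) is the one used in the multivariate theorem of Almudevar (2022). It covers independent noise with summable variances. Under it there is no threshold.

\begin{theorem}\label{thm.clock}
Suppose (A1), (A2) and (A6) hold, with any finite $M$. Then
\[
E\sup_n\|X_n-\Phi_{n,0}X_0\|^2\le(66M^2)^2\sum_nv_n .
\]
Moreover, $X_n$ converges $a.e.$ under (A3), and the limit is zero under (A4).
\end{theorem}

\begin{remark}
The operators must be nonrandom. If they may depend on the past, no $q>1$ is admissible for any $M>1$, even in $\real^2$. Let $T_\pm(x,y)=(x\pm cy,0)$ with $c=\sqrt{M^2-1}$. Every product of these two maps is again one of them, and has norm $M$. Take $X_0=0$ and $\eps_n=(0,\rho_n/n)$, with independent fair signs $\rho_n$, and at step $n+1$ apply the map with sign $\rho_n$. The first coordinate of $X_{n+1}$ is then $c\sum_{k\le n}1/k$.
\end{remark}

\subsection{The Strong Law of Large Numbers with Operator Normalization}

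A martingale divided by an increasing sequence of numbers is a contractive process. If the numbers are replaced by operators, monotonicity may hold only up to a factor.

\begin{theorem}\label{thm.slln}
Let $S_n=Y_1+\cdots+Y_n$, where the $Y_n$ are integrable martingale differences in $\calh$. Let $B_n$ be nonrandom bounded operators such that $B_nx\to0$ and $\|B_nx\|\le M\|B_kx\|$ for all $x\in\calh$ and $n\ge k$. Then $B_nS_n\to0$ $a.e.$ under either of the following conditions:
\begin{enumerate}[label=(\roman*),noitemsep]
\item $\sum_nE\|B_nY_n\|^q<\infty$, where $1<q<2$ and $M<1/\sin(\pi/q)$;
\item the $Y_n$ are independent and $\sum_nE\|B_nY_n\|^2<\infty$.
\end{enumerate}
In infinite dimension, the series condition of (i) is not sufficient when $1<q\le2$ and $M>1/\sin(\pi/q)$.
\end{theorem}

In particular, the square summable martingale law of Buldygin and Koval (2000) does not extend to Hilbert space, even for $M$ arbitrarily close to one.

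\subsection{Stochastic Approximation}

Suppose we wish to solve $x=Tx+b$, and the right side is observed with an error $\xi_n$. The Robbins--Monro iteration is
\begin{equation}
X_n=X_{n-1}+a_n(TX_{n-1}+b-X_{n-1}+\xi_n). \label{eq.sa}
\end{equation}
We assume the following.
\begin{itemize}[noitemsep]
\item[(B1)] $T$ is linear, $\sup_{n\ge0}\|T^n\|\le M$, and $x=Tx+b$ has a solution.
\item[(B2)] The $a_n\in(0,1]$ are constants with $\sum_na_n(1-a_n)=\infty$.
\item[(B3)] The $\xi_n$ are integrable martingale differences.
\end{itemize}

\begin{theorem}\label{thm.sa}
Under (B1)--(B3), the iteration \eqref{eq.sa} converges $a.e.$ to a (random) solution under either of the following conditions:
\begin{enumerate}[label=(\roman*),noitemsep]
\item $\sum_na_n^qE[\|\xi_n\|^q\mid\calf_{n-1}]<\infty$ $a.e.$, where $1<q<2$ and $M<1/\sin(\pi/q)$;
\item $\sum_na_n^2<\infty$, and $E[\|\xi_n\|^2\mid\calf_{n-1}]$ is bounded by a constant.
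\end{enumerate}
In infinite dimension, the series condition of (i) is not sufficient when $1<q\le2$ and $M>1/\sin(\pi/q)$, whatever the step sizes in (B2).
\end{theorem}

\section{Nonexpansive Smooth Norms}\label{sec.norms}

Under (A2) the operators are nonexpansive for the norms $\sup_{t\ge n}\|\Phi_{t,n}x\|$. These norms may have corners, so martingale noise need not cancel in them. Foguel's example shows that they cannot in general be replaced by Hilbert norms. Theorems \ref{thm.main} and \ref{thm.sharp} determine how much smoothness can be kept. Consider norms $|\cdot|_n$ on $\calh$, $n\ge0$, which satisfy the following for some constant $C$ and all $n,x,y$.
\begin{itemize}[noitemsep]
\item[(C1)] $\|x\|\le|x|_n\le C\|x\|$.
\item[(C2)] $|T_nx|_n\le|x|_{n-1}$.
\item[(C3)] $\frac12\left(|x+y|_n^q+|x-y|_n^q\right)\le|x|_n^q+C\|y\|^q$.
\end{itemize}
Given (C1), condition (C3) is $q$-uniform smoothness.

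\begin{theorem}\label{thm.norms}
\begin{enumerate}[label=(\roman*),noitemsep]
\item If $1<q<2$ and (A2) holds with $M<1/\sin(\pi/q)$, then norms satisfying (C1)--(C3) exist, with $C=C(q,M)$. If all $T_n$ are equal, a single norm suffices.
\item If $1<q\le2$, $M>1/\sin(\pi/q)$ and $\calh$ is infinite dimensional, then there is an operator $T$ with $\sup_n\|T^n\|\le M$ which is not nonexpansive for any equivalent $q$-uniformly smooth norm.
\end{enumerate}
\end{theorem}

The passage from a martingale inequality to a norm is the method of Pisier (1975). A related qualitative result, for the projections of a Schauder basis, is due to Guirao and H\'ajek (2007).

With these norms the almost supermartingale argument becomes available again. We may then allow a nonlinear term in the drift, and noise which grows with the state.

\begin{theorem}\label{thm.pert}
Let $1<q<2$, and let (A2) hold with $M<1/\sin(\pi/q)$. In place of (A1), suppose that $a.e.$
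\begin{align*}
\|E[X_n\mid\calf_{n-1}]-T_nX_{n-1}\|&\le\alpha_n(1+\|X_{n-1}\|),\\
E[\|\eps_n\|^q\mid\calf_{n-1}]&\le\alpha_n(1+\|X_{n-1}\|^q),
\end{align*}
where $\alpha_n\ge0$ is $\calf_{n-1}$-measurable and $\sum_n\alpha_n<\infty$ $a.e.$ Then $X_n$ is bounded $a.e.$ It converges $a.e.$ under (A3), and the limit is zero under (A4).
\end{theorem}

\section{Continuous Time}\label{sec.cont}

The waiting strategy behind Theorem \ref{thm.sharp} can be carried out with Brownian noise in a finite time interval.

\begin{theorem}\label{thm.cont}
Let $M>1$, and let $W$ be a real Brownian motion. There are a $C_0$-semigroup $S(t)$ on a Hilbert space, with $\|S(t)\|\le M$, and a predictable process $g$ in that space, with $\int_0^1\|g_s\|^2ds$ equal to a finite constant, such that $\int_0^tS(t-s)g_s\,dW_s$, $0\le t\le1$, has no continuous version.
\end{theorem}

Whether a continuous version always exists is recorded as an open question by van Neerven and Veraar (2020). We include the example as a by-product, and do not know whether the question has since been answered elsewhere.

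\appendix

\section{Proof of Theorem \ref{thm.main}, with Technical Lemmas}

We use the distance formula of Arveson (1975) in the following form. The operator norm distance from a complex $N\times N$ matrix $U$ to the lower triangular matrices equals the largest norm of the corner blocks $(U_{ik})_{i\le j<k}$, $1\le j<N$.

\begin{lemma}\label{lem.basis}
Let $K\ge1$ and $s>(2/\pi)\arccos(1/K)$. Suppose vectors $z_1,\ldots,z_N$ in a real Hilbert space satisfy
\begin{equation}
\Big\|\sum_{k\le j}c_kz_k\Big\|\le K\Big\|\sum_{k\le N}c_kz_k\Big\|\quad\text{for all }c\in\real^N,\ j\le N. \label{eq.basis}
\end{equation}
Then $\|\sum_kz_k\|^2\le CN^s\sum_k\|z_k\|^2$, where $C$ depends only on $K$ and $s$.
\end{lemma}

\begin{proof}
Discard any zero vectors. By \eqref{eq.basis} the others are linearly independent, so their Gram matrix $G$ is positive definite. Write $|v|_G^2=v^*Gv$ for $v\in\mathbb{C}^N$, and put $\gamma=\arccos(1/K)$. Let $x$ lie in the span of $z_1,\ldots,z_j$ and $y$ in the span of the remaining vectors. Then $\|x+ty\|\ge\|x\|\cos\gamma$ for all real $t$, and minimizing over $t$ gives
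\begin{equation}
|\langle x,y\rangle|\le\|x\|\|y\|\sin\gamma. \label{eq.angle}
\end{equation}

We first approximate $G$ by a triangular matrix. Factor $G=P^TP=Q^TQ$, with $P$ real upper triangular and $Q$ real lower triangular, and put $U=(P^T)^{-1}GQ^{-1}$. Let $a,b\in\real^N$ be supported on $\{1,\ldots,j\}$ and $\{j+1,\ldots,N\}$ respectively. Then so are $P^{-1}a$ and $Q^{-1}b$, and their $G$-norms are the Euclidean norms of $a$ and $b$. By \eqref{eq.angle}, every corner block of $U$ has norm at most $\sin\gamma$. Hence there is a lower triangular $F$ with $\|U-F\|\le\sin\gamma$. The matrix $L=P^TFQ$ is lower triangular, and
\begin{equation}
|v^*Lv-v^*Gv|\le|v|_G^2\sin\gamma,\quad v\in\mathbb{C}^N. \label{eq.sector}
\end{equation}

Next we embed $L$ in an analytic family. Choose $\gamma<\phi<\omega<\pi/2$ with $\phi/\omega\le s$. With $\mathrm{Im}\,B=(B-B^*)/2i$, define Hermitian matrices
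\[
L_\pm=\pm\,\mathrm{Im}(e^{\pm i\phi}L)/\sin2\phi .
\]
Then $L=e^{i\phi}L_++e^{-i\phi}L_-$, and \eqref{eq.sector} gives $v^*L_\pm v\ge(\sin\phi-\sin\gamma)|v|_G^2$. On the strip $0\le\mathrm{Re}\,w\le\omega$ put
\[
L(w)=e^{iw}L_++e^{-iw}L_- .
\]
Thus $L(\phi)=L$, the matrix $L(w)$ is Hermitian when $\mathrm{Re}\,w=0$, and throughout the strip
\begin{equation}
\mathrm{Re}\,v^*L(w)v\ge\nu|v|_G^2,\qquad\nu=2(\sin\phi-\sin\gamma)\cos\omega>0. \label{eq.accretive}
\end{equation}

By \eqref{eq.accretive}, the leading principal submatrices of $L(w)$ are invertible. So there is a unique vector $u_k(w)$, with $k$th entry one and later entries zero, such that the first $k-1$ entries of $L(w)u_k(w)$ vanish. It is analytic in $w$. Let $d_k(w)$ be the $k$th entry of $L(w)u_k(w)$. Then $d_k$ is analytic and $d_k=u_k^*L(w)u_k$, so $\mathrm{Re}\,d_k\ge\nu|u_k|_G^2>0$. Using principal square roots, set
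\[
f_k(w)=d_k(w)^{-1/2}u_k(w),\qquad f(w)=\sum_kL_{kk}^{1/2}f_k(w),\qquad\Sigma=\sum_k|L_{kk}| .
\]

Since $|f_k|_G^2\le1/\nu$, we have $|f(w)|_G^2\le N\Sigma/\nu$ on the whole strip. By construction $u_i^*L(w)u_k=0$ for $i<k$. When $\mathrm{Re}\,w=0$ the $f_k$ are therefore orthonormal for the Hermitian form $L(w)$, and $\nu|f|_G^2\le f^*L(w)f=\Sigma$. The three lines theorem gives
\[
|f(\phi)|_G^2\le N^{\phi/\omega}\Sigma/\nu .
\]
Because $L$ is lower triangular, $u_k(\phi)$ is the $k$th coordinate vector and $d_k(\phi)=L_{kk}$. Hence $f(\phi)=(1,\ldots,1)^T$ and $|f(\phi)|_G=\|\sum_kz_k\|$. Finally, $\Sigma\le2\sum_k\|z_k\|^2$ by \eqref{eq.sector}.
\end{proof}

The next lemma treats noise which acts a bounded number of times, at random moments.

\begin{lemma}\label{lem.shocks}
Suppose (A1) and (A2) hold, $X_0=0$, and $s>(2/\pi)\arccos(1/M)$. Suppose $\eps_1,\ldots,\eps_{n_0}$ are square integrable, and on each sample path at most $N$ of them are nonzero. Then
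\[
E\max_{n\le n_0}\|X_n\|^2\le CN^s\sum_{n\le n_0}E\|\eps_n\|^2,
\]
where $C$ depends only on $M$ and $s$.
\end{lemma}

\begin{proof}
All time indices are at most $n_0$. Choose $\delta\in(0,1)$ and $s'<s$ so that
\[
K=M\sqrt{(1+\delta)/(1-\delta)}\quad\text{satisfies}\quad(2/\pi)\arccos(1/K)<s'.
\]
Let $\nu_n$ count the nonzero terms among $\eps_1,\ldots,\eps_n$. For $1\le k\le N$ put $\eps_n^k=\eps_nI\{\nu_{n-1}=k-1\}$. For each $k$ this is a martingale difference sequence with at most one nonzero term on each path, and $\eps_n=\sum_k\eps_n^k$. Let $\tau$ be the first index at which $\|X_n\|$ attains its maximum; it need not be a stopping time. Define
\[
y_k=\sum_{n\le\tau}\Phi_{\tau,n}\eps_n^k\in L_2(\Omega;\calh),\qquad w_k=\sum_nE\|\eps_n^k\|^2 .
\]
Then $X_\tau=\sum_ky_k$ and $E\|y_k\|^2\le M^2w_k$. We claim that, for all $c\in\real^N$ and $1\le j\le N$,
\begin{equation}
E\Big\|\sum_{k\le j}c_ky_k\Big\|^2\le K^2E\Big\|\sum_{k\le N}c_ky_k\Big\|^2+D\sum_{k\le N}c_k^2w_k, \label{eq.claim}
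\end{equation}
where $D=M^2(1+8\delta^{-2}\log N)$.

Fix $c$ and $j$. Let $\sigma$ be the time of the $j$th nonzero term, with $\sigma=n_0$ if there is none. It is a stopping time. Put $\eta_n=\sum_kc_k\eps_n^k$, and
\[
Y_t=\sum_{n\le t}\Phi_{t,n}\eta_n,\qquad Z_t=\sum_{n\le t\wedge\sigma}\Phi_{t,n}\eta_n,\qquad V=E\Big[\sum_n\|\eta_n\|^2\Bigm|\calf_\sigma\Big].
\]
The claim says that $E\|Z_\tau\|^2\le K^2E\|Y_\tau\|^2+D\,EV$. Each $Z_t$ is $\calf_\sigma$-measurable, and the Cauchy--Schwarz inequality gives
\begin{equation}
\|Z_t\|^2\le NM^2\sum_{n\le\sigma}\|\eta_n\|^2\le NM^2V. \label{eq.crude}
\end{equation}
For fixed $t$, the sums $\sum_{\sigma<n\le m}\Phi_{t,n}\eta_n$, $m\le t$, form a martingale in $m$, because $\Phi_{t,n}$ is nonrandom. They remain a martingale when multiplied by the indicator of an event in $\calf_\sigma$. Let $R_t$ be the maximum of their norms. By Doob's inequality,
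\begin{equation}
E[R_t^2\mid\calf_\sigma]\le4M^2V. \label{eq.doob}
\end{equation}
On $\{\sigma<\tau\le t\}$ we have $\Phi_{t,\tau}Y_\tau=Z_t+\sum_{\sigma<n\le\tau}\Phi_{t,n}\eta_n$, and so
\begin{equation}
\|Z_t\|^2\le(M\|Y_\tau\|+R_t)^2\le(1+\delta)M^2\|Y_\tau\|^2+(2/\delta)R_t^2. \label{eq.forward}
\end{equation}

We now average \eqref{eq.forward} over the conditional quantiles of $\tau$ just below $t$. Put
\[
p_r=P(\tau=r>\sigma\mid\calf_\sigma),\qquad m_r=E[\|Y_\tau\|^2I\{\tau=r>\sigma\}\mid\calf_\sigma].
\]
By \eqref{eq.forward}, $a.e.$ and for all $r\le t$,
\begin{equation}
p_r\|Z_t\|^2\le(1+\delta)M^2m_r+(2/\delta)E[R_t^2I\{\tau=r\}\mid\calf_\sigma]. \label{eq.rt}
\end{equation}
Fix a sample point at which \eqref{eq.crude}, \eqref{eq.doob} and \eqref{eq.rt} hold. Let $\bar p=\sum_rp_r\le1$, and divide $(0,\bar p]$ into consecutive intervals $J_r$ of lengths $p_r$, omitting those with $p_r=0$. For $u\in J_r$ define $a(u)=\|Z_r\|^2$ and $b(u)=m_r/p_r$.

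Given $u\in J_t$, multiply \eqref{eq.rt} by the fraction of $J_r$ that lies in $((1-\delta)u,u]$. This fraction is at most one, and is zero for $r>t$. Summing over $r$ and using \eqref{eq.doob},
\[
\delta u\,a(u)\le(1+\delta)M^2\int_{(1-\delta)u}^ub(x)\,dx+8M^2V/\delta .
\]
Divide by $\delta u$ and integrate over $1/N<u\le\bar p$, noting that
\[
\int_x^{x/(1-\delta)}\frac{du}{\delta u}=\frac1\delta\log\frac1{1-\delta}\le\frac1{1-\delta}.
\]
For $u\le1/N$ use \eqref{eq.crude} instead. The result is
\[
\int_0^{\bar p}a(u)\,du\le K^2\int_0^{\bar p}b(u)\,du+DV .
\]
The expectations of these two integrals are $E[\|Z_\tau\|^2I\{\tau>\sigma\}]$ and $E[\|Y_\tau\|^2I\{\tau>\sigma\}]$. Since $Z_\tau=Y_\tau$ on $\{\tau\le\sigma\}$, this proves \eqref{eq.claim}.

To finish, put $\Lambda=D/(K^2-1)$. Let $e_k$ be the coordinate vectors of $\real^N$, and define
\[
z_k=(y_k,\sqrt{\Lambda w_k}\,e_k)\in L_2(\Omega;\calh)\oplus\real^N .
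\]
As $D+\Lambda=K^2\Lambda$, inequality \eqref{eq.claim} shows that the $z_k$ satisfy \eqref{eq.basis}. By Lemma \ref{lem.basis},
\[
E\|X_\tau\|^2\le\Big\|\sum_kz_k\Big\|^2\le CN^{s'}(M^2+\Lambda)\sum_kw_k .
\]
Since $\Lambda=O(1+\log N)$ and $s'<s$, the lemma follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm.main}}

\begin{proof}
We begin with (i). Here $C$ denotes constants depending only on $q$ and $M$. By \eqref{eq.voc} and monotone convergence we may assume that $X_0=0$, that $n\le n_0$, and that every $E\|\eps_n\|^q$ is finite.

We may also assume that $\eps_n$ is conditionally symmetric given $\calf_{n-1}$. To see this, extend the probability space to carry variables $\eps_n'$ which, given $\calf_{n_0}$, are independent and have the laws $P(\eps_n\in\cdot\mid\calf_{n-1})$. This is the decoupled tangent sequence (de la Pe\~na and Gin\'e, 1999, Chapter 6). Given $\calf_{n-1}$ and $\eps_1',\ldots,\eps_{n-1}'$, the variables $\eps_n$ and $\eps_n'$ are independent and identically distributed, so their difference is conditionally symmetric. If $\tilde X_n$ is driven by $\eps_n-\eps_n'$, then $X_n=E[\tilde X_n\mid\calf_{n_0}]$. By Jensen's inequality, the bound for $\tilde X_n$ implies the bound for $X_n$, at the cost of a factor $2^q$.

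Put $\theta=2/q-1$. By the hypothesis on $M$ we can choose $s$ with $(2/\pi)\arccos(1/M)<s<\theta$. Let $V_n=\sum_{k\le n}\|\eps_k\|^q$ and $V=V_{n_0}$. For $l\in\mathbb{Z}$ and $j\ge0$ define
\[
\eps_n^{l,j}=\eps_nI\{2^{l-1}<V_n\le2^l,\ \ 2^{l-j-1}<\|\eps_n\|^q\le2^{l-j}\}.
\]
Then $\eps_n=\sum_{l,j}\eps_n^{l,j}$. The indicator depends only on $V_{n-1}$ and $\|\eps_n\|$, so by symmetry each $\eps^{l,j}$ is a martingale difference sequence. It has at most $2^{j+1}$ nonzero terms, and none unless $V>2^{l-1}$. Let $W_{l,j}$ be the maximal norm of the recursion driven by it. Lemma \ref{lem.shocks} gives
\[
EW_{l,j}^2\le C\,2^{j(s+1)}\,2^{2(l-j)/q}P(V>2^{l-1})=C\,2^{-j(\theta-s)}\,2^{2l/q}P(V>2^{l-1}).
\]
By Minkowski's inequality, $W_l=\sum_jW_{l,j}$ satisfies $EW_l^2\le C2^{2l/q}P(V>2^{l-1})$. Hence $\Gamma=\sum_l2^{-l\theta}W_l^2$ satisfies
\[
E\Gamma\le C\sum_l2^lP(V>2^{l-1})\le C\,EV .
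\]
Since $W_l=0$ unless $2^l<2V$, the Cauchy--Schwarz inequality gives
\[
\max_n\|X_n\|^2\le\Big(\sum_lW_l\Big)^2\le\Gamma\sum_{l:\,2^l<2V}2^{l\theta}\le C\,\Gamma V^\theta .
\]
As $q\theta/2=1-q/2$, H\"older's inequality yields
\[
E\max_n\|X_n\|^q\le C(E\Gamma)^{q/2}(EV)^{1-q/2}\le C\,EV,
\]
which proves (i).

For (ii)--(iv), replace $\eps_n$ by $\eps_nI\{\sum_{k\le n}E[\|\eps_k\|^q\mid\calf_{k-1}]\le r\}$. Under (A5) this leaves the process unchanged on an event whose probability tends to one as $r\to\infty$. So we may assume $\sum_nE\|\eps_n\|^q<\infty$. By (i) and \eqref{eq.voc},
\begin{equation}
\Delta_m=\sup_{n\ge m}\|X_n-\Phi_{n,m}X_m\| \label{eq.tail}
\end{equation}
is finite $a.e.$ and tends to zero in probability. This gives (ii). Under (A3), $\limsup_{n,n'}\|X_n-X_{n'}\|\le2\Delta_m$ for every $m$, which gives (iii). Under (A4), $\limsup_n\|X_n\|\le\Delta_m$ for every $m$, which gives (iv).
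\end{proof}

\section{Proofs of Theorems \ref{thm.sharp} and \ref{thm.cont}, with Technical Lemmas}

The first lemma is classical (Babenko, 1948; Helson and Szeg\H{o}, 1960). We include the proof because the exact constant matters.

\begin{lemma}\label{lem.babenko}
Let $M>1$ and $h=1/q^*(M)$, so that $1/2<h<1$. There is a real Hilbert space with a Schauder basis of unit vectors $e_1,e_2,\ldots$ such that:
\begin{enumerate}[label=(\roman*),noitemsep]
\item if $1\ge\lambda_1\ge\lambda_2\ge\cdots\ge0$, the operator $e_k\mapsto\lambda_ke_k$ has norm at most $M$;
\item $\langle e_j,e_k\rangle\ge0$ for all $j,k$, and $\|e_1+\cdots+e_N\|\ge cN^h$ for some $c>0$ and all $N$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\gamma=\arccos(1/M)$ and $\beta=2\gamma/\pi=2h-1$. On the circle $z=e^{i\theta}$ let $\psi=(1-z)^{-\beta}$ and $w=|\psi|$. Let $e_k$ be $z^k$, normalized in $L_2(w\,d\theta)$, and take the closed real span of the $e_k$, $k\ge1$.

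The Fourier coefficients of $w=|(1-z)^{-\beta/2}|^2$ are positive, since the Taylor coefficients of $(1-z)^{-\beta/2}$ are. For $|\theta|\le1/N$ we have $w\ge N^\beta$ and $|z+\cdots+z^N|\ge N/2$. These facts give (ii).

The function $\psi$ belongs to the Hardy space $H^1$, and $|\arg\psi|\le\gamma$. Hence $|w-\psi\cos\gamma|\le w\sin\gamma$. Let $x$ and $y$ be finite combinations of the $e_k$ with $k\le j$ and $k>j$ respectively. Then $y\bar x$ is a polynomial in $z$ vanishing at zero, so $\int y\bar x\psi\,d\theta=0$. Therefore
\[
|\langle x,y\rangle|=\Big|\int y\bar x\,(w-\psi\cos\gamma)\,d\theta\Big|\le\|x\|\|y\|\sin\gamma,
\]
and $\|x+y\|\ge\|x\|\cos\gamma$. The partial sum projections thus have norm at most $M$, and the $e_k$ form a Schauder basis. On the span of $e_1,\ldots,e_N$, summation by parts writes the operator in (i) as a convex combination of these projections and zero.
\end{proof}

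\begin{lemma}\label{lem.bias}
Let $e_k$ be as in Lemma \ref{lem.babenko}. Let $\kappa_1,\ldots,\kappa_N$ be independent and identically distributed, with mean $\mu>0$ and finite variance. Let $b_k>0$ be constants and $f=\sum_{k\le N}b_ke_k$. If random variables $x_k$ satisfy $x_k\ge b_k\kappa_k$, then $x=\sum_{k\le N}x_ke_k$ satisfies $E\|x\|\ge\mu\|f\|$ and
\[
P(\|x\|<\mu\|f\|/2)\le\frac{4\,\mathrm{var}(\kappa_1)}{\mu^2}\cdot\frac{\sum_kb_k^2}{\|f\|^2}.
\]
\end{lemma}

\begin{proof}
The numbers $t_k=\langle e_k,f\rangle/\|f\|$ lie in $[0,1]$, so $\|x\|\ge\sum_kx_kt_k\ge\sum_kb_k\kappa_kt_k$. The last sum has mean $\mu\|f\|$ and variance at most $\mathrm{var}(\kappa_1)\sum_kb_k^2$. Apply Chebyshev's inequality.
\end{proof}

\subsection{Proof of Theorem \ref{thm.sharp}}

\begin{proof}
The hypothesis says that $M>1$ and $h=1/q^*(M)>1/q$. Let $\calh_N$ be a copy of the span of $e_1,\ldots,e_N$. On it define
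\[
Te_k=(1-1/\ell_k)e_k,\qquad\ell_k=5^{N-k+1}.
\]
Identify $\calh$ with the orthogonal sum of the spaces $\calh_N$, $N=2^j$, $j\ge1$, with $T$ acting on each summand. On $\calh_N$ the operator $\Phi_{n,m}$ multiplies $e_k$ by $\prod_{m<i\le n}(1-a_i/\ell_k)$. This number lies in $[0,1]$, is nonincreasing in $k$, and tends to zero as $n\to\infty$. Lemma \ref{lem.babenko} gives (A2), and then (A4) follows by density. The case $a_i=1$ gives $\|T^n\|\le M$.

Let $\rho_1,\rho_2,\ldots$ be independent fair signs, generating the filtration. The noise is applied in stages. Stage $j$ acts only on $\calh_N$, $N=2^j$, and has amplitude $b=(j^2N)^{-1/q}$. It starts at a nonrandom time $\tau_1$. For $k=1,\ldots,N$, put $r_k=\rho_{\tau_k}$ and $\eps_{\tau_k}=br_ke_k$, and define
\[
\tau_{k+1}=\begin{cases}\tau_k+1,&r_k=1,\\[2pt]\min\{n:\sum_{\tau_k<i\le n}a_i\ge\ell_k\},&r_k=-1.\end{cases}
\]
The time $\tau_{N+1}$ takes finitely many values, and the next stage starts after the largest of them. At all other times $\eps_n=0$.

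Since $\{\tau_k=n\}\in\calf_{n-1}$, each $\eps_n$ is $\rho_n$ times an $\calf_{n-1}$-measurable vector, and the $r_k$ are independent fair signs. Define $X_n$ by \eqref{eq.model}. We have
\[
\sum_n\|\eps_n\|^2\le\sum_n\|\eps_n\|^q=\sum_jj^{-2}<2 .
\]
By orthogonality, (A4) and dominated convergence, $E\|X_n\|^2=\sum_{k\le n}E\|\Phi_{n,k}\eps_k\|^2\to0$.

The component of $X_{\tau_{N+1}}$ in $\calh_N$ is $\sum_kx_ke_k$, where
\[
x_k=br_k\prod_{\tau_k<i\le\tau_{N+1}}(1-a_i/\ell_k).
\]
If $r_k=-1$, the product is at most $e^{-1}<3/8$. If $r_k=1$, then
\[
\sum_{\tau_k<i\le\tau_{N+1}}a_i\le1+\sum_{k<m\le N}(\ell_m+1)\le\ell_k/2,
\]
so the product is at least $1/2$. Thus $x_k\ge b\kappa_k$, where $\kappa_k$ equals $1/2$ or $-3/8$ according to the sign of $r_k$, and has mean $1/16$. By Lemmas \ref{lem.babenko} and \ref{lem.bias},
\[
\|X_{\tau_{N+1}}\|\ge cbN^h/32=(c/32)\,j^{-2/q}\,2^{j(h-1/q)}
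\]
except on an event of probability $O(2^{-j(2h-1)})$. The Borel--Cantelli lemma gives $\limsup_n\|X_n\|=\infty$ $a.e.$

A single stage with $N=p$ and $b=1$ has $\sum_n\|\eps_n\|^q=p$ and $E\sup_n\|X_n\|\ge cp^h/16$. This gives the bound in $\real^p$ stated after the theorem.
\end{proof}

\subsection{Proof of Theorem \ref{thm.cont}}

\begin{proof}
On the space of Lemma \ref{lem.babenko} put $S(t)e_k=\exp(-4^kt)e_k$. This is a $C_0$-semigroup bounded by $M$. Fix $1/2<r<h$ and let $b_k=k^{-r}$. Starting from $\sigma_1=0$, define $\sigma_k'=\sigma_k+4^{-k}$ and
\[
Z_k=2^k\int_{\sigma_k}^{\sigma_k'}\exp(-4^k(\sigma_k'-s))\,dW_s,\qquad\sigma_{k+1}=\sigma_k'+4^{-k}I\{Z_k<0\}.
\]
The $\sigma_k$ are stopping times bounded by $2/3$. By the strong Markov property, the $Z_k$ are independent and have the same nondegenerate centered normal law. Let $g_s=2^kb_ke_k$ on $(\sigma_k,\sigma_k']$, and $g_s=0$ elsewhere. Then $\int_0^1\|g_s\|^2ds=\sum_kb_k^2<\infty$.

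Suppose the convolution had a continuous version $X_t$. Its $k$th coordinate would be indistinguishable from the continuous process
\[
2^kb_k\exp(-4^kt)\int_0^t\exp(4^ks)I\{\sigma_k<s\le\sigma_k'\}\,dW_s .
\]
At $t=\sigma_{N+1}$ this is zero for $k>N$. For $k\le N$ it equals $b_kZ_k\exp(-4^k(\sigma_{N+1}-\sigma_k'))$. The quantity $4^k(\sigma_{N+1}-\sigma_k')$ is at most $2/3$ if $Z_k\ge0$, and at least $1$ if $Z_k<0$. So the coordinate is at least $b_k\kappa_k$, where $\kappa_k=e^{-2/3}Z_k^+-e^{-1}Z_k^-$ has positive mean.

By Lemma \ref{lem.babenko} (ii), $\|\sum_{k\le N}b_ke_k\|\ge cN^{h-r}\to\infty$. Lemma \ref{lem.bias} then shows that $\|X_{\sigma_{N+1}}\|\to\infty$ in probability. This is impossible for a process with continuous paths on $[0,1]$.
\end{proof}

\section{Proofs of Theorems \ref{thm.clock}, \ref{thm.slln} and \ref{thm.sa}}

\subsection{Proof of Theorem \ref{thm.clock}}

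\begin{proof}
We use the stopping argument of Hoffmann-J\o rgensen (1974). Assume $X_0=0$, and fix the operators and a horizon $n_0$. The norms $\|x\|_n=\sup_{t\ge n}\|\Phi_{t,n}x\|$ satisfy $\|x\|\le\|x\|_n\le M\|x\|$ and $\|T_nx\|_n\le\|x\|_{n-1}$. Put
\[
W=\max_{n\le n_0}\|X_n\|_n,\qquad J=\max_{n\le n_0}\|\eps_n\|_n,\qquad V=\sum_{n\le n_0}v_n .
\]
Let $K$ be the least constant such that $EW^2\le K^2V$ for all filtered probability spaces and all $\eps_n$, $v_n$ as in (A6). It is finite, being at most $M\sqrt{n_0}$.

For $\lambda>0$ let $\sigma$ be the first $n$ with $\|X_n\|_n>\lambda$. Then $W\le\lambda+J+W'$, where $W'$ is formed from the noise $\eps_nI\{n>\sigma\}$. Under $P(\cdot\mid\sigma\le n_0)$ this noise consists of martingale differences for the filtration $\calf_{\sigma\vee n}$, and satisfies (A6) with the same $v_n$. Two applications of Chebyshev's inequality give
\begin{equation}
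P(W>J+2\lambda)\le P(\sigma\le n_0,\ W'>\lambda)\le K^4V^2/\lambda^4. \label{eq.hj}
\end{equation}

Now normalize $V=1$, and let $m=1024$. For $0\le i\le m$ let $t_i$ be the least $n\ge0$ with $\sum_{k\le n}v_k\ge i/m$, and put $t_{m+1}=n_0+1$. Form $W_i$ and $V_i$ from the indices $t_i<n<t_{i+1}$ only. Then $V_i\le1/m$ and $\sum_iV_i^2\le1/m$. By \eqref{eq.voc},
\[
W\le M\max_{1\le i\le m}\|X_{t_i}\|+J+R,\qquad R=\max_i(W_i-J)^+ .
\]
Applying \eqref{eq.hj} to each block gives $P(R^2>y)\le16K^4/(my^2)$, and hence $ER^2\le8K^2/\sqrt m=K^2/4$. Also $EJ^2\le M^2$, and $E\|X_{t_i}\|^2\le M^2$ by orthogonality. Taking $L_2$ norms, we get $K\le32M^2+M+K/2$, so $K\le66M^2$.

Letting $n_0\to\infty$ proves the inequality. The convergence statements follow from \eqref{eq.tail} as before.
\end{proof}

\subsection{Proof of Theorem \ref{thm.slln}}

\begin{proof}
Let $T_1=0$. For $n\ge2$ define $T_n$ on the closure of the range of $B_{n-1}$ by $T_nB_{n-1}x=B_nx$, and let it vanish on the orthogonal complement. For $n>k\ge1$ we have $\Phi_{n,k}B_k=B_n$, and $\Phi_{n,k}$ vanishes on the orthogonal complement of the range of $B_k$. So (A2) and (A4) hold. The process $X_n=B_nS_n$, $X_0=0$, satisfies (A1) with $\eps_n=B_nY_n$. Apply Theorem \ref{thm.main} in case (i), and Theorem \ref{thm.clock} with the natural filtration in case (ii).

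In the proof of Theorem \ref{thm.sharp}, each $T_n$ has a bounded inverse, since the reciprocals of its multipliers are monotone in $k$ and lie in $[1,5/4]$. The choice $B_n=\Phi_{n,0}$, $Y_n=B_n^{-1}\eps_n$ gives $B_nS_n=X_n$, which proves the last statement.
\end{proof}

\subsection{Proof of Theorem \ref{thm.sa}}

\begin{proof}
After subtracting a solution we may assume $b=0$. Then (A1) holds with $T_n=(1-a_n)I+a_nT$ and $\eps_n=a_n\xi_n$. We have $\Phi_{n,k}=\sum_j\pi_jT^j$, where $\pi$ is the law of a sum of independent Bernoulli variables with means $a_{k+1},\ldots,a_n$. This gives (A2). The law $\pi$ is unimodal, and $\max_j\pi_j\to0$ as $n\to\infty$ by (B2) and the central limit theorem. Hence
\[
\|\Phi_{n,k}(I-T)\|\le M\sum_j|\pi_j-\pi_{j-1}|=2M\max_j\pi_j\to0 .
\]
By the mean ergodic theorem, $\calh$ is the direct sum of $\ker(I-T)$ and the closure of the range of $I-T$. So (A3) holds, with limits in $\ker(I-T)$. Theorem \ref{thm.main} or Theorem \ref{thm.clock} now gives convergence. The limit lies in $\ker(I-T)$, because its distance from that subspace is at most $\Delta_m$ of \eqref{eq.tail} for every $m$. The last statement is Theorem \ref{thm.sharp} with $\xi_n=\eps_n/a_n$.
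\end{proof}

\section{Proofs of Theorems \ref{thm.norms} and \ref{thm.pert}}

\subsection{Proof of Theorem \ref{thm.norms}}

\begin{proof}
For (i), let $C\ge1$ be the constant in \eqref{eq.max}. An \emph{input from time $n$} is a finite sequence of $L_q$ martingale differences $\xi_1,\ldots,\xi_r$, on any probability space, together with nonrandom times $n\le s_1\le\cdots\le s_r$. Define
\[
u_n(x)=\sup\Big\{E\sup_{t\ge n}\Big\|\Phi_{t,n}x+\sum_{i:\,s_i\le t}\Phi_{t,s_i}\xi_i\Big\|^q-C\sum_iE\|\xi_i\|^q\Big\},
\]
where the outer supremum is over all such inputs.

The zero input gives $u_n(x)\ge\|x\|^q$. Inserting identity operators into the sequence $T_n$ does not affect (A2), so \eqref{eq.max} applies even when times coincide. It gives $u_n(x)\le C\|x\|^q$. The function $u_n$ is a supremum of convex functions, and rescaling the input shows that $u_n(\lambda x)=|\lambda|^qu_n(x)$. Therefore $|x|_n=u_n(x)^{1/q}$ is a norm satisfying (C1). An input from time $n$ is also an input from time $n-1$, which gives (C2).

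For (C3), take one input for $x+y$ and one for $x-y$, padded with zeros so that they use the same times. Form an input for $x$ which starts with $\pm y$ at time $n$, using an independent fair sign, and continues with the corresponding one of the two. Taking suprema,
\[
u_n(x)\ge\tfrac12\left(u_n(x+y)+u_n(x-y)\right)-C\|y\|^q .
\]
If all $T_n$ are equal, $u_n$ does not depend on $n$.

For (ii), take the operator and process of Theorem \ref{thm.sharp} with $a_n=1$, and suppose such a norm $|\cdot|$ exists. Each $\eps_n$ is a fair sign times an $\calf_{n-1}$-measurable vector, so
\[
E[|X_n|^q\mid\calf_{n-1}]\le|X_{n-1}|^q+C\|\eps_n\|^q .
\]
Then $|X_n|^q+C(2-\sum_{k\le n}\|\eps_k\|^q)$ is a nonnegative supermartingale, and hence is bounded $a.e.$ This contradicts Theorem \ref{thm.sharp}.
\end{proof}

\subsection{Proof of Theorem \ref{thm.pert}}

\begin{proof}
Use the norms of Theorem \ref{thm.norms}. If $\xi$ has mean zero and $\xi'$ is an independent copy, then convexity, symmetry and (C3) give
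\[
E|x+\xi|_n^q\le E|x+\xi-\xi'|_n^q\le|x|_n^q+2^qCE\|\xi\|^q .
\]
Put $\delta_n=E[X_n\mid\calf_{n-1}]-T_nX_{n-1}$ and $U_n=1+|X_n|_n^q$. Applying the last inequality conditionally, and using (C1) and (C2),
\begin{align*}
E[U_n\mid\calf_{n-1}]&\le1+(|X_{n-1}|_{n-1}+C\|\delta_n\|)^q+2^qC\alpha_nU_{n-1}\\
&\le\big(1+C'(\alpha_n+\alpha_n^q)\big)U_{n-1}
\end{align*}
for a constant $C'$. Dividing $U_n$ by the product of these predictable factors gives a nonnegative supermartingale on each event $\{U_0\le r\}$. The product converges $a.e.$, so $X_n$ is bounded $a.e.$

It follows that (A5) holds and that $\sum_n\|\delta_n\|<\infty$ $a.e.$ Write
\[
X_n=\Big(\Phi_{n,0}X_0+\sum_{k\le n}\Phi_{n,k}\eps_k\Big)+\sum_{k\le n}\Phi_{n,k}\delta_k .
\]
Theorem \ref{thm.main} applies to the first term. By dominated convergence the second term converges under (A3), and tends to zero under (A4).
\end{proof}

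\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Almudevar, A. (2022). A stochastic contraction mapping theorem. arXiv:2207.00618.
\item Arveson, W. (1975). Interpolation problems in nest algebras. \emph{J. Funct. Anal.} 20, 208--233.
\item Babenko, K. I. (1948). On conjugate functions. \emph{Dokl. Akad. Nauk SSSR} 62, 157--160.
\item Baillon, J.-B. and Cl\'ement, P. (1991). Examples of unbounded imaginary powers of operators. \emph{J. Funct. Anal.} 100, 419--434.
\item Buldygin, V. V. and Koval, V. A. (2000). Strong law of large numbers with operator normalizations for martingales and sums of orthogonal random vectors. \emph{Ukrainian Math. J.} 52.
\item Buldygin, V. V. and Koval, V. A. (2001). Convergence to zero and boundedness of operator-normed sums of random vectors with application to autoregression processes. \emph{Georgian Math. J.} 8, 221--230.
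\item Da Prato, G., Kwapie\'n, S. and Zabczyk, J. (1987). Regularity of solutions of linear stochastic equations in Hilbert spaces. \emph{Stochastics} 23, 1--23.
\item de la Pe\~na, V. H. and Gin\'e, E. (1999). \emph{Decoupling: From Dependence to Independence}. Springer.
\item Foguel, S. R. (1964). A counterexample to a problem of Sz.-Nagy. \emph{Proc. Amer. Math. Soc.} 15, 788--790.
\item Guirao, A. J. and H\'ajek, P. (2007). Schauder bases under uniform renormings. \emph{Positivity} 11, 627--638.
\item Gurari\u{\i}, V. I. and Gurari\u{\i}, N. I. (1971). Bases in uniformly convex and uniformly smooth Banach spaces. \emph{Izv. Akad. Nauk SSSR Ser. Mat.} 35, 210--215.
\item Helson, H. and Szeg\H{o}, G. (1960). A problem in prediction theory. \emph{Ann. Mat. Pura Appl.} 51, 107--138.
\item Hoffmann-J\o rgensen, J. (1974). Sums of independent Banach space valued random variables. \emph{Studia Math.} 52, 159--186.
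\item James, R. C. (1972). Super-reflexive spaces with bases. \emph{Pacific J. Math.} 41, 409--419.
\item Kaufmann, H. (1987). On the strong law of large numbers for multivariate martingales. \emph{Stochastic Process. Appl.} 26, 73--85.
\item Kotelenez, P. (1982). A submartingale type inequality with applications to stochastic evolution equations. \emph{Stochastics} 8, 139--151.
\item McCarthy, C. A. and Schwartz, J. (1965). On the norm of a finite Boolean algebra of projections, and applications to theorems of Kreiss and Morton. \emph{Comm. Pure Appl. Math.} 18, 191--201.
\item van Neerven, J. and Veraar, M. (2020). Maximal estimates for stochastic convolutions in 2-smooth Banach spaces and applications to stochastic evolution equations. \emph{Phil. Trans. R. Soc. A} 378, 20190622.
\item Pisier, G. (1975). Martingales with values in uniformly convex spaces. \emph{Israel J. Math.} 20, 326--350.
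\item Robbins, H. and Siegmund, D. (1971). A convergence theorem for non negative almost supermartingales and some applications. In \emph{Optimizing Methods in Statistics}, 233--257. Academic Press.
\item \emph{Sharp similarity bounds for transient peaks of matrix powers and exponentials}. Preprint, arXiv:2612.44172.
\end{list}

\end{document}
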